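\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{\bfseries Theorem}[section]
\newtheorem{lemma}{\bfseries Lemma}[section]
\newtheorem{assumption}{\bfseries Assumption}[section]
\newtheorem{definition}{\bfseries Definition}[section]
\newtheorem{proposition}{\bfseries Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{\LARGE \bf
Temperature-Free Error Bounds and Square-Root Regret for Soft Q-Learning:
Closed-Loop Switching System Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft Q-learning replaces the maximum in the Q-learning target by the log-sum-exp (LSE) or the Boltzmann operator. Its finite-time error bounds assume that every action keeps being sampled, and they contain a term proportional to the temperature. We analyze the algorithm when it starts from an optimistic table and picks its actions greedily or almost greedily. The effect of the temperature then disappears. For both operators and at every temperature, each entry $Q(s,a)$ approaches the \emph{unregularized} optimal value $V^*(s)$ plus a known constant, at the rate of ordinary Q-learning. Since no entry drops far below $V^*(s)$, the entropy term in the LSE target can do the work of an exploration bonus. We prove that LSE soft Q-learning, with an inverse temperature that grows linearly in the visit count, has regret $\tilde O(\sqrt{|\mathcal S||\mathcal A|T}/(1-\gamma))$ in every finite Markov decision process. No bonus is added, and no coverage or mixing assumption is made. With the hard maximum in place of LSE, the same method has polynomially larger regret.
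\end{abstract}

\section{INTRODUCTION}
Soft Q-learning~\cite{fox,haarnoja} is usually understood as a trade. Softening the maximum at inverse temperature $\beta$ biases the solution by an amount of order $\ln|\mathcal A|/\beta$ per step, and in return the agent is supposed to explore better. Jeong and Lee~\cite{jeong} quantified the cost. They enclosed the log-sum-exp (LSE) and Boltzmann versions between two comparison systems and obtained finite-time bounds that contain this bias. Their state-action pairs come from a fixed distribution with full support, so the benefit cannot appear in their model. Whether there is any benefit has been questioned~\cite{making}.

This paper closes the loop: the table being learned also selects the actions. This changes both sides of the trade, for one reason. A greedy agent lowers an entry only while it is the largest in its row. If the entry of an optimal action stays above $V^*(s)$, then \emph{every} entry of the row stays almost above $V^*(s)$, however bad its action is. Every average of the row is then an optimistic target, which in turn keeps the optimal entries high. Hence it does not matter which average the operator takes. What matters is the constant it adds to that average, which is $0$ for Boltzmann and $\ln|\mathcal A|/\beta$ for LSE.

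\vspace{0.3cm}
\paragraph*{Related works}
Switching system models of Q-learning were developed in~\cite{leehuhe,lee26} and applied to soft operators in~\cite{jeong}. The Boltzmann Bellman equation can have several solutions~\cite{asadi}, and the error bounds of~\cite{song,pan} vanish as $\beta\to\infty$. For ordinary Q-learning with fixed sampling, the sharp dependence of the sample complexity on the accuracy $\varepsilon$ and on $H=1/(1-\gamma)$ is $H^4/\varepsilon^2$~\cite{li}.

Regret of order $\sqrt T$ is known for Q-learning with confidence bonuses~\cite{jin}. With $S$ states, $A$ actions and the normalization~\eqref{regret} below, the discounted variant of~\cite{liusu} has regret $\tilde O(\sqrt{H^3SAT})$. The minimax rate is $\sqrt{HSAT}$ up to logarithms~\cite{he}, and a variance-reduced method attains it after a burn-in period~\cite{jili}. K-learning~\cite{klearning} uses an LSE backup, but it also adds an explicit count bonus to the reward. For online Q-learning without bonuses, Singh et al.~\cite{singh} prove a bound close to $T^{9/10}$. They need a recurrence assumption but no optimistic initialization. Optimistic initialization with the hard maximum was studied in~\cite{evendar,szita}. Linear schedules for $\beta$ were proposed, without regret bounds, in~\cite{fox,hu}.

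We borrow several ideas. The two-sided comparison follows~\cite{leehuhe,jeong}. That a greedy rule keeps idle indices near a common level is familiar from bandit theory~\cite{weber}. Our storage function is a form of the summation argument of~\cite{jin}. The combination of a $1/n$ offset with approximate optimism, which avoids variance estimates, is taken from~\cite{leeoh}.

\vspace{0.3cm}
\paragraph*{Contribution}
For constant $\alpha$ and $\beta$, Theorem~\ref{thm:fixed} gives last-iterate and regret bounds that \emph{do not depend on $\beta$}. They hold for both operators, even in problems where every soft fixed point prescribes a wrong action. Our main result, Theorem~\ref{thm:sqrt}, shows that annealed LSE soft Q-learning has regret
\[
11H\sqrt{SAT}\,\ln(8SAT/\delta)
\]
or less, with probability $1-\delta$, in every Markov decision process (MDP). This is optimal in $S$, $A$ and $T$ up to the logarithm, and it has no burn-in term. To our knowledge it is the first $\sqrt T$ bound for soft Q-learning with nothing added to its target. Proposition~\ref{prop:hard} shows that the result fails when LSE is replaced by the maximum.

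\section{PRELIMINARIES}

\subsection{Markov Decision Problem}
The state space $\mathcal S$ has $S$ elements and the action space $\mathcal A$ has $A\ge2$ elements. The discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. Let $\mathcal F_k$ be the history up to and including the state $s_k$ and action $a_k$ of step $k$. Given $\mathcal F_k$, the reward $r_k\in[0,1]$ and the successor $s_k'$ have a joint law that depends only on $(s_k,a_k)$. The optimal value $V^*\in[0,H]^{\mathcal S}$ satisfies
\begin{equation}\label{bellman}
\E[r+\gamma V^*(s')\mid s,a]\le V^*(s),
\end{equation}
with equality for $a=\pi^*(s)$, where $\pi^*$ is a fixed optimal deterministic policy.

The states $s_k$ may be produced by any non-anticipating rule. When $s_{k+1}=s_k'$ for all $k$, we speak of a \emph{single trajectory} and define the regret as in~\cite{liusu}:
\begin{equation}\label{regret}
R(T):=\sum_{k=0}^{T-1}\big\{(1-\gamma)V^*(s_k)-r_k\big\}\le T.
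\end{equation}
Another common definition sums $V^*(s_k)-\sum_{j\ge0}\gamma^jr_{k+j}$ in conditional expectation~\cite{he,singh}. After multiplication by $1-\gamma$, its mean differs from $\E[R(T)]$ by at most $H$.

\begin{algorithm}[t]
\caption{Closed-loop soft Q-learning}\label{alg}
\begin{algorithmic}
\State Choose an operator $h$ and sequences $(\alpha_n)$, $(\beta_n)$
\State Set every entry of $Q_0$ to $H\{1+\gamma h^{\beta_1}(0)\}$
\For{$k=0,1,\ldots$}
\State Let $n=n_k$ count the visits to $s_k$, including this one
\State Select $a_k$ from $Q_k(s_k,\cdot)$ as in Definition~\ref{def:greedy}
\State Observe $r_k$ and $s_k'$, and change one entry:
\begin{align*}
\qquad Q_{k+1}(s_k,a_k)={}&(1-\alpha_n)Q_k(s_k,a_k)\\
&+\alpha_n\{r_k+\gamma h^{\beta_n}(Q_k(s_k',\cdot))\}
\end{align*}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Soft Q-learning}
For $v\in\mathbb R^{A}$ and $\beta>0$, the two operators are
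\[
h^\beta_{LSE}(v):=\frac1\beta\ln\sum_ae^{\beta v(a)},\quad
h^\beta_{Boltz}(v):=\frac{\sum_av(a)e^{\beta v(a)}}{\sum_ae^{\beta v(a)}}.
\]
Thus $h^\beta_{LSE}(0)=(\ln A)/\beta$ and $h^\beta_{Boltz}(0)=0$. For constant $\alpha_n$ and $\beta_n$, the update in Algorithm~\ref{alg} is that of~\cite{jeong}. The initial table is the soft value of receiving reward $1$ forever. We write $V_k(s):=\max_aQ_k(s,a)$.

\subsection{Assumptions and Definitions}
Except in Section~\ref{sec:anytime}, we fix $T\ge1$ and $\delta\in(0,1)$, and put
\[
\iota:=\ln(8SAT/\delta)>2.
\]

\begin{definition}\label{def:greedy}
Let $b=(b_n)$ be a positive sequence. The behavior is \emph{$b$-greedy} if each $a_k$ either maximizes $Q_k(s_k,\cdot)$, with any tie-breaking, or is drawn from the softmax distribution of $Q_k(s_k,\cdot)$ at an inverse temperature of at least $8\iota/b_{n_k}$.
\end{definition}\vspace{0.2cm}

Such a softmax gives probability at most $e^{-\iota}$ to each action that is more than $b_{n_k}/8$ below the best one. Hence
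\begin{equation}\label{greedy}
Q_k(s_k,a_k)\ge V_k(s_k)-b_{n_k}/8\quad\text{for all }k<T
\end{equation}
holds with probability at least $1-\delta/8$, and it holds surely for greedy behavior. Adding a constant to the whole table affects neither Definition~\ref{def:greedy} nor~\eqref{greedy}.

We assume nothing about the transition structure. Our main probabilistic tool is Ville's inequality: a nonnegative supermartingale starting at $M_0$ ever reaches $x$ with probability at most $M_0/x$.

\section{SWITCHING SYSTEM FOR CLOSED-LOOP SOFT Q-LEARNING}

\subsection{Switching System Representation}
Both operators satisfy
\begin{equation}\label{between}
\min_av(a)\le h^\beta(v)-h^\beta(0)\le\max_av(a),
\end{equation}
because the middle term is a log-mean-exp for LSE and a weighted mean for Boltzmann. Therefore, with $n=n_k$, Algorithm~\ref{alg} has the form
\begin{equation}\label{system}
\begin{aligned}
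Q_{k+1}(s_k,a_k)={}&(1-\alpha_n)Q_k(s_k,a_k)\\
&+\alpha_n\{r_k+b_n+\gamma\sigma_k^{\top}Q_k(s_k',\cdot)\},\\
Q_0\equiv{}&H(1+b_1),
\end{aligned}
\end{equation}
where $b_n=\gamma h^{\beta_n}(0)$ and $\sigma_k$ is a probability vector on $\mathcal A$. This is an affine switching system with two switching signals. The signal $\sigma_k$ will be treated as arbitrary, while $a_k$ is determined by feedback through~\eqref{greedy}. The rest of this section concerns any system~\eqref{system} with the following parameters.

\vspace{0.2cm}
\begin{assumption}\label{as}
The sequences $(\alpha_n)$ and $(b_n)$ are nonincreasing, take values in $(0,1]$, and satisfy
\[
16H\alpha_n\le b_n,\qquad \alpha_{n+1}^{-1}-\alpha_n^{-1}\le\frac1{AH}.
\]
\end{assumption}\vspace{0.2cm}

By induction, all entries and all targets lie in $[0,H(1+b_1)]\subseteq[0,2H]$. In particular,
\begin{equation}\label{onestep}
\|Q_{k+1}-Q_k\|_\infty\le2H\alpha_{n_k}\le b_{n_k}/8.
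\end{equation}
We compare the iterates with two curved versions of $V^*$. The curvature absorbs the variance of the noise. The proof of the next lemma is in the Appendix.

\vspace{0.2cm}
\begin{lemma}\label{lem:curved}
For $0<\lambda\le1/(2H)$ there are functions $U^L,U^U$ on $\mathcal S$ such that
\[
V^*-2\lambda H^2\le U^L\le V^*\le U^U\le V^*+2\lambda H^2
\]
and, for all $s$ and $a$,
\begin{align}
\E\big[e^{-\lambda\{r+\gamma U^L(s')-U^L(s)\}}\mid s,\pi^*(s)\big]&\le1,\label{mgfL}\\
\E\big[e^{\lambda\{r+\gamma U^U(s')-U^U(s)\}}\mid s,a\big]&\le1.\label{mgfU}
\end{align}
\end{lemma}\vspace{0.2cm}

We also use that $\E[e^{\lambda X}]\le1$ implies $\E[e^{\theta X}]\le1$ for $0\le\theta\le\lambda$, by Jensen's inequality.

\subsection{A Lower Bound for Every Entry}
The next proposition is the central step. Its hypothesis concerns only the optimal action, but its conclusion covers all actions.

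\vspace{0.2cm}
\begin{proposition}\label{prop:floor}
Suppose Assumption~\ref{as} holds. Let $U\le V^*$, let $(\iota_n)$ be positive and nondecreasing, and put $\lambda_n:=4\iota_n\alpha_n/b_n$. Suppose that for all $s$ and $n$,
\begin{equation}\label{hyp}
\E\big[e^{-\lambda_n\{r+\gamma U(s')-U(s)+b_n/2\}}\mid s,\pi^*(s)\big]\le1.
\end{equation}
Then, outside an event of probability at most $S\sum_{m=1}^Te^{-\iota_m}$, condition~\eqref{greedy} implies
\begin{equation}\label{floor}
Q_k(s,a)\ge U(s)\quad\text{for all }s,\ a,\text{ and }k\le T.
\end{equation}
Here $T=\infty$ is allowed.
\end{proposition}\vspace{0.2cm}

\begin{proof}
Let $\xi_i:=r_i+\gamma U(s_i')-U(s_i)$, and let $I_k(s)$ be the set of steps $i<k$ with $(s_i,a_i)=(s,\pi^*(s))$. Define
\[
Z_k^{s,m}:=\sum_{i\in I_k(s),\ n_i\ge m}\alpha_{n_i}(\xi_i+b_{n_i}/2).
\]
Put $\theta_m:=4\iota_m/b_m$. Monotonicity gives $\theta_m\alpha_n\le\lambda_n$ for $n\ge m$. Since $s_i$, $a_i$ and $n_i$ are $\mathcal F_i$-measurable, \eqref{hyp} makes $\exp(-\theta_mZ_k^{s,m})$ a supermartingale in $k$. By Ville's inequality and a union bound, outside an event of the stated probability,
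\begin{equation}\label{ruin}
Z_k^{s,m}\ge-b_m/4\quad\text{for all }s,\ k,\text{ and }m\le T.
\end{equation}

Assume~\eqref{greedy} and~\eqref{ruin}. We prove~\eqref{floor} by induction, starting from $Q_0\ge H\ge U$. Suppose it holds at the times $0,\ldots,k$, where $k<T$. Write $s=s_k$, $n=n_k$ and $x_i:=Q_i(s,\pi^*(s))-U(s)$. We claim that
\begin{equation}\label{margin}
x_k\ge b_n/4.
\end{equation}
Since $x_0\ge b_1$, this is clear if $I_k(s)$ is empty. Otherwise the first $i\in I_k(s)$ has $x_i\ge b_{n_i}/2$. Let $j$ be the last element of $I_k(s)$ with this property, and let $m=n_j$.

For $i\in I_k(s)$, the induction hypothesis gives $\sigma_i^{\top}Q_i(s_i',\cdot)\ge U(s_i')$, whatever $\sigma_i$ is. Hence
\[
x_{i+1}\ge(1-\alpha_{n_i})x_i+\alpha_{n_i}(\xi_i+b_{n_i}).
\]
For $i=j$ the right side is at least $b_m/2+\alpha_m(\xi_j+b_m/2)$. For later $i\in I_k(s)$ we have $x_i<b_{n_i}/2$, so it is at least $x_i+\alpha_{n_i}(\xi_i+b_{n_i}/2)$. At all other steps $x_i$ does not move. Thus
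\[
x_k\ge b_m/2+Z_k^{s,m}\ge b_m/4\ge b_n/4,
\]
which is~\eqref{margin}. Now~\eqref{onestep}, \eqref{greedy} and~\eqref{margin} give
\begin{align*}
Q_{k+1}(s,a_k)&\ge V_k(s)-b_n/4\\
&\ge Q_k(s,\pi^*(s))-b_n/4\ge U(s).
\end{align*}
No other entry changes, so the induction is complete.
\end{proof}

\subsection{Storage Function for the Regret}
Low rewards drain the table, and~\eqref{floor} limits how far it can be drained. This gives a pathwise regret bound.

\vspace{0.2cm}
\begin{proposition}\label{prop:storage}
Suppose Assumption~\ref{as} holds and $U\ge V^*-cH$ with $c\in[0,1]$. On a single trajectory, \eqref{greedy} and~\eqref{floor} imply
\[
R(T)\le cT+\frac{3SAH}{\alpha_1}+\frac54\sum_{k=0}^{T-1}b_{n_k}.
\]
\end{proposition}\vspace{0.2cm}

\begin{proof}
Let $N_k(s)$ count the visits to $s$ before step $k$, put $\alpha_0:=\alpha_1$, and define
\[
\Psi_k:=\sum_s\alpha_{N_k(s)}^{-1}\sum_a\{Q_k(s,a)-U(s)\}.
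\]
Then $\Psi_T\ge0$ and $\Psi_0\le3SAH/\alpha_1$. Write $n=n_k$, $v_k=V_k(s_k)$ and $u_k=U(s_k)\le v_k$. By~\eqref{system},
\begin{align*}
\Psi_{k+1}-\Psi_k={}&(\alpha_n^{-1}-\alpha_{n-1}^{-1})\sum_a\{Q_k(s_k,a)-u_k\}\\
&+r_k+b_n+\gamma\sigma_k^{\top}Q_k(s_{k+1},\cdot)\\
&-Q_k(s_k,a_k).
\end{align*}
The first line is at most $(1-\gamma)(v_k-u_k)$ by Assumption~\ref{as}. By~\eqref{onestep},
\[
\sigma_k^{\top}Q_k(s_{k+1},\cdot)\le V_k(s_{k+1})\le v_{k+1}+b_n/8,
\]
and by~\eqref{greedy}, $Q_k(s_k,a_k)\ge v_k-b_n/8$. Therefore
\[
\Psi_{k+1}-\Psi_k\le r_k-(1-\gamma)u_k+\tfrac54b_n+\gamma(v_{k+1}-v_k).
\]
Sum over $k<T$. The claim follows from $v_T\le H(1+b_1)=v_0$ and $(1-\gamma)u_k\ge(1-\gamma)V^*(s_k)-c$.
\end{proof}

\section{FINITE-TIME ANALYSIS AT A FIXED TEMPERATURE}
In this section $\alpha_n\equiv\alpha$, $\beta_n\equiv\beta>0$ is arbitrary, and $h$ is either operator. We fix a number $\eta$ with
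\begin{equation}\label{eta}
\sqrt{8\alpha H\iota}\le\eta\le1
\end{equation}
and assume $\eta$-greedy behavior. Condition~\eqref{greedy} is read with $b_n\equiv\eta$. Put
\[
\Lambda:=\gamma Hh^\beta(0),\qquad\tilde Q_k:=Q_k-\Lambda.
\]
The constant $\Lambda$ equals $\gamma H(\ln A)/\beta$ for LSE and $0$ for Boltzmann. It is known to the agent and does not affect its actions. By~\eqref{between}, $\tilde Q_k$ obeys~\eqref{system} with $b_n\equiv0$. Let $U^L$ and $U^U$ be given by Lemma~\ref{lem:curved} with $\lambda:=\eta/(2H)$. Both lie within $H\eta$ of $V^*$.

\subsection{Lower Comparison}
\begin{proposition}\label{prop:lower}
The table $\tilde Q_k+H\eta$ obeys~\eqref{system} with $b_n\equiv\eta$, and Assumption~\ref{as} holds for it. Outside an event of probability at most $\delta/8$, \eqref{greedy} implies that it satisfies~\eqref{floor} with $U=U^L$. In that case,
\[
\tilde Q_k(s,a)\ge V^*(s)-2H\eta\quad\text{for all }s,\ a,\ k\le T.
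\]
\end{proposition}\vspace{0.2cm}

\begin{proof}
Adding $H\eta$ to the table adds $(1-\gamma)H\eta=\eta$ to the offset in~\eqref{system}. By~\eqref{eta}, $\eta\ge\eta^2\ge16H\alpha$, which gives Assumption~\ref{as}. With $\iota_n\equiv\iota$ we have $\lambda_n=4\iota\alpha/\eta\le\lambda$, so~\eqref{mgfL} implies~\eqref{hyp}. Apply Proposition~\ref{prop:floor}, noting that $STe^{-\iota}\le\delta/8$.
\end{proof}

\subsection{Upper Comparison}
Call an interval of steps a \emph{sweep} if every state occurs in it at least $2A/\alpha$ times. Let $J_k$ be the largest number of disjoint sweeps in $\{0,\ldots,k-1\}$. Nothing is required of the actions in a sweep.

\vspace{0.2cm}
\begin{proposition}\label{prop:upper}
Outside an event of probability at most $\delta/8$, \eqref{greedy} implies that for all $s$, $a$ and $k\le T$,
\[
\tilde Q_k(s,a)\le V^*(s)+He^{-J_k/(2H)}+3H\eta.
\]
\end{proposition}\vspace{0.2cm}

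\begin{proof}
Let $\zeta_k:=r_k+\gamma U^U(s_k')-U^U(s_k)$. We collect the noise in the reflected system
\[
w_0\equiv0,\quad w_{k+1}(s_k,a_k)=\max\{0,w_k(s_k,a_k)+\alpha\zeta_k\},
\]
whose other entries do not move. Then $w_k(s,a)/\alpha$ is the largest sum of the $\zeta_i$ over the updates of $(s,a)$ in an interval $[j,k)$. Apply~\eqref{mgfU} and Ville's inequality for each $(s,a)$ and each $j<T$. Outside an event of probability $SATe^{-\iota}=\delta/8$, we get $0\le w_k\le\alpha\iota/\lambda\le\eta/4$ for all $k\le T$.

Put $z_k(s,a):=\tilde Q_k(s,a)-U^U(s)-w_k(s,a)$. Bounding the average in~\eqref{system} by the maximum gives
\[
z_{k+1}(s_k,a_k)\le(1-\alpha)z_k(s_k,a_k)+\alpha\{\gamma\max z_k+\eta/4\}.
\]
Suppose that $\max z\le Z$ at some time, where $Z\ge H\eta$, and put $Y:=\gamma Z+\eta/4\le Z$. From then on $\max z\le Z$, and each update takes an entry $z$ to at most $(1-\alpha)z+\alpha Y$.

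Consider a later sweep and a state $s$. Some action $a$ is played at $s$ at least $2/\alpha$ times in the sweep. Just before its last play there, it has received at least $1/\alpha$ updates in the sweep, so
\[
z(s,a)\le Y+e^{-1}(Z-Y)\le(Z+Y)/2.
\]
At that moment, \eqref{greedy} and $0\le w\le\eta/4$ show that every action $a'$ has
\[
z(s,a')\le Z':=(Z+Y)/2+3\eta/8.
\]
This bound persists because $Z'\ge Y$. Hence $\max z\le Z'$ after the sweep, and a direct computation gives
\[
Z'-H\eta=\Big(1-\frac1{2H}\Big)(Z-H\eta).
\]
Starting from $Z=H+H\eta$, we obtain $\max z_k\le H\eta+He^{-J_k/(2H)}$. Adding $w_k\le\eta/4$ and $U^U-V^*\le H\eta$ finishes the proof.
\end{proof}

\subsection{Error and Regret Bounds}
\begin{theorem}\label{thm:fixed}
Let $h$ be either operator and let $\beta>0$ be arbitrary. Assume~\eqref{eta} and $\eta$-greedy behavior, and put
\[
\mathcal E_k:=\max_{s,a}|Q_k(s,a)-V^*(s)-\Lambda|.
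\]
With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item For all $k\le T$, $\ \mathcal E_k\le He^{-J_k/(2H)}+3H\eta$.
\item If the states are i.i.d.\ and each has probability at least $p_{\min}>0$, then for all $k\le T$,
\[
\mathcal E_k\le2H\exp\Big(-\frac{\alpha p_{\min}k}{10AH}\Big)+3H\eta.
\]
\item On a single trajectory, $R(T)\le3SAH/\alpha+\frac94\eta T$.
\end{enumerate}
\end{theorem}\vspace{0.2cm}

\begin{proof}
Part 1 combines~\eqref{greedy} with Propositions~\ref{prop:lower} and~\ref{prop:upper}. Part 3 is Proposition~\ref{prop:storage} for the table $\tilde Q_k+H\eta$, with $U=U^L$ and $c=\eta$.

For part 2, divide time into blocks of length $m=\lceil4A/(\alpha p_{\min})\rceil\le5A/(\alpha p_{\min})$. By the Chernoff bound, a given state occurs fewer than $2A/\alpha$ times in a given block with probability at most $e^{-A/(2\alpha)}\le e^{-\iota}$. So $J_k\ge k/m-1$ for all $k\le T$, outside an event of probability $\delta/8$. Insert this in part 1. The four exceptional events have total probability at most $\delta/2$.
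\end{proof}\vspace{0.2cm}

None of the three bounds contains $\beta$. For the smallest admissible $\eta$, the constant error is at most $9\sqrt{\alpha\iota}\,H^{3/2}$. Accuracy $\varepsilon$ in part 2 therefore takes $\tilde O(AH^4/(p_{\min}\varepsilon^2))$ samples, which is the rate of ordinary Q-learning with uniformly sampled actions~\cite{li}. Tuning $\alpha$ in part 3 gives regret $\tilde O((SAH^2)^{1/3}T^{2/3})$.

The table does not approach $Q^*$. Each row becomes flat, and part 3 says that the small remaining differences still select good actions on average. The proof uses only~\eqref{between}, so the theorem also holds when the backup is the mean of the row, or even its minimum.

\section{FINITE-TIME ANALYSIS OF ANNEALED LSE SOFT Q-LEARNING}
At a table with a fixed action gap, $h^\beta_{LSE}$ exceeds the maximum by an amount exponentially small in $\beta$, which is too little to drive exploration. Under~\eqref{floor}, however,
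\[
h^\beta_{LSE}(Q_k(s,\cdot))\ge U(s)+(\ln A)/\beta,
\]
so the full entropy term is available. We now let it decay. Throughout this section $h$ is the LSE operator, the data form a single trajectory, and $b_n=\gamma(\ln A)/\beta_n$.

\subsection{Known Number of Steps}
For a parameter $K\ge1$, consider the schedule
\begin{equation}\label{schedule}
\alpha_n=\frac1{K\ell_n},\quad\beta_n=\ell_n\gamma\ln A,\quad\ell_n:=1+\frac{n-1}{AHK}.
\end{equation}
Then $b_n=1/\ell_n=K\alpha_n$ and $Q_0\equiv2H$.

\vspace{0.2cm}
\begin{theorem}\label{thm:sqrt}
In every MDP, LSE soft Q-learning with the schedule~\eqref{schedule} and $b$-greedy behavior satisfies
\begin{equation}\label{main}
R(T)\le\frac{8H\iota T}{K}+3SAHK\iota
\end{equation}
with probability at least $1-\delta$. In particular, for $T\ge SA$ and $K=\sqrt{T/(SA)}$,
\[
R(T)\le\frac{11\sqrt{SAT}}{1-\gamma}\,\ln\frac{8SAT}{\delta}.
\]
\end{theorem}\vspace{0.2cm}

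\begin{proof}
If $K<8H\iota$, then~\eqref{main} follows from $R(T)\le T$. So let $K\ge8H\iota\ge16H$. Then Assumption~\ref{as} holds. With $\iota_n\equiv\iota$, the numbers $\lambda_n$ all equal $\lambda:=4\iota/K\le1/(2H)$. Take $U=U^L$ from Lemma~\ref{lem:curved} for this $\lambda$, so that~\eqref{hyp} follows from~\eqref{mgfL}. By Proposition~\ref{prop:floor}, both~\eqref{greedy} and~\eqref{floor} hold with probability at least $1-\delta/4$.

Comparison with an integral gives
\[
\sum_{k<T}b_{n_k}\le SK\sum_{n=1}^T\alpha_n\le SK(1+AH\ln T)\le SAHK\iota.
\]
Proposition~\ref{prop:storage}, with $c=2\lambda H=8H\iota/K\le1$, now yields
\[
R(T)\le\frac{8H\iota T}K+3SAHK+\frac54SAHK\iota.
\]
Since $\iota>2$, this implies~\eqref{main}.
\end{proof}\vspace{0.2cm}

The first term of~\eqref{main} is the cost of the noise. The second is the cost of the initial optimism and of the entropy. Besides greedy actions, the theorem covers softmax actions at inverse temperature $8\iota\beta_n/(\gamma\ln A)$ or more. Thus the agent may act softly too, provided it is colder than its backup by this logarithmic factor.

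\subsection{Unknown Number of Steps}\label{sec:anytime}
A slower schedule needs no knowledge of $T$, at the price of a factor $\sqrt H$. Put
\[
\alpha_n=\frac{AH}{n+m_0},\quad\iota_n=\ln\frac{S(n+m_0)^2}\delta,\quad b_n=3H\sqrt{\alpha_n\iota_n},
\]
and $\beta_n=\gamma(\ln A)/b_n$. Here $m_0\ge2$ is the least integer for which $b_1\le1$, so $m_0=\tilde O(AH^3)$.

\vspace{0.2cm}
\begin{theorem}\label{thm:anytime}
In every MDP, with this schedule and greedy behavior, with probability at least $1-\delta$,
\[
R(T)\le8\sqrt{H^3SAT\iota_T}+3S(m_0+1)\quad\text{for all }T.
\]
\end{theorem}\vspace{0.2cm}

\begin{proof}
Since $\iota_n>2$, the sequence $\alpha_n\iota_n$ is decreasing, and $b_n\ge b_n^2\ge16H\alpha_n$. So Assumption~\ref{as} holds. Take $U=V^*$. Under the action $\pi^*(s)$, the variable $r+\gamma V^*(s')-V^*(s)$ has mean zero and lies in an interval of length $H$. By Hoeffding's lemma, the left side of~\eqref{hyp} is at most $\exp(\lambda_n^2H^2/8-\lambda_nb_n/2)$. This is at most $1$ because $\lambda_n=4b_n/(9H^2)$.

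We have $S\sum_{m\ge1}e^{-\iota_m}\le\delta$, so~\eqref{floor} holds for all times with probability at least $1-\delta$. By the Cauchy--Schwarz inequality, $\sum_{k<T}n_k^{-1/2}\le2\sqrt{ST}$. Hence $\sum_{k<T}b_{n_k}\le6\sqrt{H^3SAT\iota_T}$. Apply Proposition~\ref{prop:storage} with $c=0$.
\end{proof}

\section{EXAMPLES}
The first example shows that Theorem~\ref{thm:fixed} cannot be explained by convergence to a soft fixed point.

\vspace{0.2cm}
\begin{proposition}
For either operator and any $\beta>0$, there are $\kappa>0$ and a three-state MDP with the following property. For every solution of $Q(s,a)=\E[r+\gamma h^\beta(Q(s',\cdot))\mid s,a]$, the greedy policy has $R(T)=\gamma\kappa T/4$ for all even $T$.
\end{proposition}\vspace{0.2cm}

\begin{proof}
Let $e_1$ be the first unit vector and $\kappa:=1-h^\beta(e_1)+h^\beta(0)\in(0,1)$. The agent starts in state 1, where all rewards are $0$. There, action 1 leads to state 2 and the other actions lead to state 3. In state 2, action 1 pays $1$ and the others pay $0$. In state 3, every action pays $1-\kappa/2$. Both states return to state 1.

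Both operators commute with the addition of constants, so every solution has $Q(1,a)-Q(1,1)=\gamma\kappa/2$ for $a\ne1$. The greedy policy therefore alternates between states 1 and 3. Since $V^*(1)+V^*(3)=H-\kappa/2$, its regret is $\gamma\kappa/2$ per cycle.
\end{proof}\vspace{0.2cm}

The second example shows that Theorem~\ref{thm:sqrt} is not a consequence of the initialization and step sizes alone. Its proof is in the Appendix.

\vspace{0.2cm}
\begin{proposition}\label{prop:hard}
Fix $\gamma$ and $A\ge5$, and put $\rho:=\frac23(1-\frac1A)>\frac12$. Run Algorithm~\ref{alg} with greedy behavior, $Q_0\equiv2H$ and the step sizes~\eqref{schedule}, but with $h=\max$. There is $c_0>0$ such that, for all large $T$ and every $K\ge1$, some one-state MDP has $\E[R(T)]\ge c_0T^\rho$.
\end{proposition}

\section{CONCLUSION}
When soft Q-learning starts optimistically and acts almost greedily, a fixed backup temperature only shifts the table by a known constant, and a decreasing LSE temperature gives $\sqrt T$ regret in every MDP. Both facts follow from a lower bound on every entry that holds under arbitrary switching of the backup.

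Three limitations remain. The regret bound exceeds the minimax rate by a factor $\sqrt H$, up to logarithms. The analysis does not cover $\varepsilon$-greedy actions or softmax actions at the temperature of the backup, since these can push entries below the common lower bound. Finally, the argument is tabular, because it needs unplayed entries to stay where they are.

\begin{thebibliography}{99}
\bibitem{fox} R. Fox, A. Pakman, and N. Tishby, ``Taming the noise in reinforcement learning via soft updates,'' in \emph{UAI}, 2016.
\bibitem{haarnoja} T. Haarnoja, H. Tang, P. Abbeel, and S. Levine, ``Reinforcement learning with deep energy-based policies,'' in \emph{ICML}, 2017.
\bibitem{jeong} N. Jeong and D. Lee, ``Finite-time error analysis of soft Q-learning: Switching system approach,'' arXiv:2403.06366, 2024.
\bibitem{making} B. O'Donoghue, I. Osband, and C. Ionescu, ``Making sense of reinforcement learning and probabilistic inference,'' in \emph{ICLR}, 2020.
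\bibitem{leehuhe} D. Lee, J. Hu, and N. He, ``A discrete-time switching system analysis of Q-learning,'' \emph{SIAM J. Control Optim.}, 2023.
\bibitem{lee26} D. Lee, ``Switching theory for Q-learning,'' arXiv:2604.19569, 2026.
\bibitem{asadi} K. Asadi and M. L. Littman, ``An alternative softmax operator for reinforcement learning,'' in \emph{ICML}, 2017.
\bibitem{song} Z. Song, R. Parr, and L. Carin, ``Revisiting the softmax Bellman operator: New benefits and new perspective,'' in \emph{ICML}, 2019.
\bibitem{pan} L. Pan, Q. Cai, Q. Meng, W. Chen, L. Huang, and T.-Y. Liu, ``Reinforcement learning with dynamic Boltzmann softmax updates,'' arXiv:1903.05926, 2019.
\bibitem{li} G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi, ``Is Q-learning minimax optimal? A tight sample complexity analysis,'' \emph{Oper. Res.}, 2024.
\bibitem{jin} C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan, ``Is Q-learning provably efficient?'' in \emph{NeurIPS}, 2018.
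\bibitem{liusu} S. Liu and H. Su, ``Regret bounds for discounted MDPs,'' arXiv:2002.05138, 2020.
\bibitem{he} J. He, D. Zhou, and Q. Gu, ``Nearly minimax optimal reinforcement learning for discounted MDPs,'' in \emph{NeurIPS}, 2021.
\bibitem{jili} X. Ji and G. Li, ``Regret-optimal model-free reinforcement learning for discounted MDPs with short burn-in time,'' in \emph{NeurIPS}, 2023.
\bibitem{klearning} B. O'Donoghue, ``Variational Bayesian reinforcement learning with regret bounds,'' in \emph{NeurIPS}, 2021.
\bibitem{singh} R. Singh, S. Chandak, E. Moulines, V. S. Borkar, and N. Bambos, ``Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains,'' arXiv:2602.16274, 2026.
\bibitem{evendar} E. Even-Dar and Y. Mansour, ``Convergence of optimistic and incremental Q-learning,'' in \emph{NIPS}, 2001.
\bibitem{szita} I. Szita and A. L\H{o}rincz, ``The many faces of optimism: A unifying approach,'' in \emph{ICML}, 2008.
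\bibitem{hu} D. Hu, P. Abbeel, and R. Fox, ``Count-based temperature scheduling for maximum entropy reinforcement learning,'' arXiv preprint, 2021.
\bibitem{weber} R. Weber, ``On the Gittins index for multiarmed bandits,'' \emph{Ann. Appl. Probab.}, 1992.
\bibitem{leeoh} H. Lee and M. Oh, ``Minimax optimal reinforcement learning with quasi-optimism,'' in \emph{ICLR}, 2025.
\end{thebibliography}

\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:curved}}
\begin{proof}
Define
\begin{align*}
U^L&:=-\lambda^{-1}\ln(1-\lambda V^*)-2\lambda H^2,\\
U^U&:=\lambda^{-1}\ln(1+\lambda V^*)+2\lambda H^2.
\end{align*}
For $x\in[0,1/2]$ we have $x\le-\ln(1-x)\le x+x^2$ and $x-x^2\le\ln(1+x)\le x$. This gives the stated ordering.

Write $V=V^*(s)$ and $V'=V^*(s')$. The variable inside~\eqref{mgfL} equals
\[
\frac{e^{-\lambda r}(1-\lambda V')^\gamma}{(1-\lambda V)e^{2\lambda^2H}}.
\]
By concavity of $x^\gamma$ and the identity $1+\gamma H=H$, its numerator is at most
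\[
(1-\lambda r+\lambda^2/2)(1-\lambda\gamma V')\le1-\lambda(r+\gamma V')+\lambda^2H.
\]
Under $\pi^*(s)$, the right side has mean $1-\lambda V+\lambda^2H$. Since $1-\lambda V\ge1/2$, this is at most $(1-\lambda V)(1+2\lambda^2H)$, which proves~\eqref{mgfL}.

The variable inside~\eqref{mgfU} equals
\[
\frac{e^{\lambda r}(1+\lambda V')^\gamma}{(1+\lambda V)e^{2\lambda^2H}},
\]
and its numerator is at most
\[
(1+\lambda r+\lambda^2)(1+\lambda\gamma V')\le1+\lambda(r+\gamma V')+2\lambda^2H.
\]
By~\eqref{bellman}, under any action the right side has mean at most $(1+\lambda V)(1+2\lambda^2H)$. This proves~\eqref{mgfU}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
Number the steps $i=1,\ldots,T$ and put $q_a:=Q(a)/H$. With one state, the entry being played is the maximum in its own target. So all $q_a$ start at $2$, and the played entry is updated by
\[
q_a\leftarrow(1-\epsilon_i)q_a+\epsilon_ir,\qquad\epsilon_i:=\frac{A}{AHK+i-1}<1.
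\]

\emph{Case $K\ge T^\rho$.} Let action 1 pay $1$ and the others $0$. During the first $m:=\lfloor T^\rho/4\rfloor$ steps, $\epsilon_i\in[\epsilon_1/2,\epsilon_1]$ and each play lowers an entry by at most $2\epsilon_1$. All entries therefore stay in $[3/2,2]$, and each play of action 1 lowers $q_1$ by at least $\epsilon_1/4$. Suppose action 1 is played $N$ times in these steps. Comparing $q_1$ with $q_2$ at its last play gives $N-1\le8(m-N)$. Hence $R(T)\ge m-N\ge(m-1)/9$.

\emph{Case $K<T^\rho$.} Put
\begin{gather*}
m_1:=\lceil AHT^\rho\rceil,\qquad m_2:=\lceil2e^3(4T)^{2/A}m_1\rceil,\\
\Delta:=1/(20\sqrt{m_2+1}).
\end{gather*}
Then $m_2=\Theta(T^{2-2\rho})$ and $\Delta=\Theta(T^{\rho-1})$. Since $\rho>1/2$, for large $T$ we have $m_2+1\le T/2$, $\Delta\ge1/T$, and $1/T\le\epsilon_i\le2\Delta$ for $m_1<i\le T$. Moreover,
\begin{equation}\label{mass}
\sum_{i=m_1+1}^{m_2}\epsilon_i\ge A\ln\frac{m_2}{2m_1}\ge3A+2\ln(4T).
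\end{equation}

Let action 1 pay a Bernoulli($p$) reward, action 2 pay $1/2$, and the others pay $0$. Then $q_2>1/2$ at all times, so an action with $q_a\le1/2$ is never played again. Define the \emph{mass} of an action as the sum of $\epsilon_i$ over its plays so far with $i>m_1$. An action $a\ge3$ of mass $t$ has $q_a\le2e^{-t}$, so its mass never exceeds $\ln4+1<3$.

First take $p=1/2-\Delta$. If $q_1\le1/2$ after step $m_1$, the mass of action 1 stays $0$. Otherwise consider $(q_1-p)/\prod(1-\epsilon_i)$, where the product runs over the plays that make up its mass. This is a martingale that starts at most at $2$. It is nonnegative, since each play leaves $q_1\ge(1-\epsilon_i)/2\ge p$. If action 1 is played when its mass exceeds $\ln(4T)$, the martingale exceeds $4T\Delta\ge4$. By Ville's inequality, with probability at least $1/2$ the mass of action 1 never exceeds $\ln(4T)+1$.

In that event, \eqref{mass} shows that action 2 is played, at some step up to $m_2$, with a mass already above $\ln(4T)$. At the first such step,
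\[
q_1\le q_2\le\tfrac12(1+1/T).
\]
With conditional probability at least $1/2$, the next reward of action 1 is $0$. If that reward is drawn by step $T$, it leaves $q_1<1/2$. So the event $E$ that action 1 is played at most $m_2+1$ times in $T$ steps has probability at least $1/4$.

The event $E$ is determined by the first $m_2+1$ rewards of action 1 and the tie-breaking. The Kullback--Leibler divergence between the Bernoulli laws with means $1/2\mp\Delta$ is at most $9\Delta^2$. By Pinsker's inequality, changing $p$ to $1/2+\Delta$ changes the probability of $E$ by at most $\sqrt{9(m_2+1)\Delta^2/2}<1/8$. For this $p$, every play of an action other than 1 costs at least $\Delta$ in expectation. Therefore $\E[R(T)]\ge\Delta T/16=\Omega(T^\rho)$.
\end{proof}

\end{document}
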